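# Approximate k-Cover in Sublinear Space: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate $k$-cover, an oracle draws independent hyperedges from a weighted hypergraph on $n$ nodes, and the task is to find $k$ nodes whose weighted coverage is close to the optimum $\mathsf{OPT}$. Nguyen, Thai, Thai, Vu and Dinh obtain the ratio $1-1/e-\epsilon$ from $O(\epsilon^{-2}k\log n/\mathsf{OPT})$ samples in $O(\epsilon^{-2}n\log n)$ space. We obtain the same ratio, sample bound and running time in $O(k+\log n+\min\{n,\epsilon n\log n\})$ space. More generally, for every $s\ge k+\log n$, we use $O(s)$ words and
$$\tilde O\Big(\frac{k}{\mathsf{OPT}}\Big(\frac1{\epsilon^2}+\frac{n}{\epsilon s}\Big)\Big)$$
samples. Two unconditional lower bounds show that this trade-off is optimal up to logarithmic factors for constant $\epsilon$, and for $\epsilon=1/k$ when the memory is at most $n/k^5$ bits.

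## 1 Introduction

Given a probability distribution over subsets of a set $V$ of $n$ nodes, the *approximate $k$-cover* problem asks for $k$ nodes that meet a random subset, or hyperedge, as often as possible. The distribution is available only through samples. In influence maximization, for example, a hyperedge is the set of users who reach a random user in a random cascade [3]. Such hyperedges can be large, so storing them is expensive.

The standard approach stores all samples and runs the greedy algorithm [28]. Nguyen et al. [18] discard the samples that a partial solution already covers, which reduces the space to $O(\epsilon^{-2}n\log n)$. Gradient methods keep one number per node, at the price of more samples [14]. Less than linear space is possible by testing a few candidates at a time. That method pays $\epsilon^{-2}$ for each test and needs fresh samples for each of the $k$ selections.

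In this paper, we give an algorithm that stores no hyperedges and keeps counters for only some of the nodes. It rests on two ideas.

The first is a *randomized selection rule*. A counter records gains measured against earlier partial solutions, so it may overstate the present value of its node. We select a node with probability exponential in its counter. A supermartingale shows that the resulting errors cancel, so counters need not be reset after each selection.

The second is an *acceleration effect*. We accept nodes whose gain is about a $1-\epsilon$ fraction of what the greedy analysis requires. On average the optimal nodes exceed this threshold by an $\epsilon$ fraction, which is costly to detect. Once an $\alpha$ fraction of them has been selected, the margin of the others grows to about $\epsilon+\alpha$. Only the first $\epsilon k$ optimal nodes therefore have to be found at full precision. This is why the memory term has $1/\epsilon$ instead of $1/\epsilon^2$.

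Our contributions are as follows.

- We give a $(1-1/e-\epsilon)$-approximation for every space budget $s\ge k+\log n$, without knowledge of $\mathsf{OPT}$ (Theorem 1). The case $\epsilon=0$ is included.
- At the sample and time bounds of [18], we replace its $O(\epsilon^{-2}n\log n)$ space by $O(k+\log n+\min\{n,\epsilon n\log n\})$ (Corollary 1). The leading term improves by a factor of at least $\epsilon^{-3}$.
- We prove that any constant ratio with $M\le cn$ bits needs $\Omega(nk/(M\cdot\mathsf{OPT}))$ samples, for a constant $c>0$ (Theorem 2).
- We prove that the ratio $1-1/e-1/k$ with $k\le M\le n/k^5$ bits needs $\tilde\Omega(nk^2/(M\cdot\mathsf{OPT}))$ samples (Theorem 3). Hence the factor $1/\epsilon$ cannot be replaced by a smaller power of $1/\epsilon$.

## 2 Preliminaries

**Weighted hypergraph.** Let $\mathcal H=(V,\mathcal E,w)$, where $|V|=n$ and $w$ is a probability distribution on the hyperedges. The oracle returns independent hyperedges $E\sim w$. Write
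$$f(S)=\Pr[E\cap S\ne\emptyset],\qquad g_S(v)=f(S\cup\{v\})-f(S)=\Pr[v\in E,\ E\cap S=\emptyset].$$
Let $S^*$ maximize $f$ among sets of size $k$, and let $\mathsf{OPT}=f(S^*)>0$.

**Definition 1 (Approximate $k$-cover).** Given the oracle, $k$, $\epsilon$ and $\delta$, return a set $S$ of $k$ nodes such that $f(S)\ge(1-1/e-\epsilon)\mathsf{OPT}$ with probability at least $1-\delta$.

**Cost model.** Each hyperedge arrives as a list of nodes that is read once. Space is measured in words of $O(\log(n/\delta))$ bits. Time excludes the oracle's own work. Arithmetic and random draws have unit cost, and dictionary operations take expected constant time. The notation $\tilde O$ hides powers of $\log(n/\delta)$.

**Notation.** Put
$$L=C_0\ln\frac{2n}{\delta},\qquad \kappa=\min\{1/\epsilon,\,10k\},\qquad \rho=\min\{1-(1-1/k)^k,\ 3/4\},$$
where $C_0$ is a large constant. The inequality $(1-1/k)^k\le e^{-1-1/(2k)}$ gives
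$$\rho\ge 1-\frac1e+\frac1{10k}.\tag{1}$$
An event is *negligible* if its probability is at most $(nL)^{O(1)}e^{-L}$, with an exponent independent of $C_0$. For large $C_0$, a union of $(nL)^{O(1)}$ negligible events has probability at most $\delta$.

### 2.1 Applications and Related Work

**Table 1.** Algorithms with ratio $1-1/e-\epsilon$, for $\delta=1/n$. The third row holds in expectation.

| Algorithm | Space | Samples $\times\ \mathsf{OPT}$ |
|---|---|---|
| Full sketch [28] | $\tilde O(\epsilon^{-2}kn)$ | $O(\epsilon^{-2}k\log n)$ |
| BCA, DTA [18] | $O(\epsilon^{-2}n\log n)$ | $O(\epsilon^{-2}k\log n)$ |
| Projected gradient [14] | $O(n)$ | $O(\epsilon^{-2}kn/\mathsf{OPT})$ |
| Stochastic greedy [17], sampled gains | $O(s)$ | $\tilde O(\epsilon^{-2}k^2+\epsilon^{-2}kn/s)$ |
| Theorem 1 | $O(s)$ | $\tilde O(\epsilon^{-2}k+\epsilon^{-1}kn/s)$ |
| Corollary 1 | $O(k+\log n+\min\{n,\epsilon n\log n\})$ | $O(\epsilon^{-2}k\log n)$ |

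**Applications.** Influence maximization, landmark selection and $k$-dominating set all have hyperedge oracles [18], so our algorithm applies to each of them. Seddighin [22] and Zhang [30] recently removed the factor $k$ from the running time of influence maximization by truncating graph searches. Their results concern the cost of generating samples, whereas ours concern the memory needed to process them.

**Streaming coverage.** One-pass sketches of size $\tilde O(n/\epsilon^2)$ or $\tilde O(n/\epsilon^3)$ are given in [16, 2, 9]. They handle adversarial streams. Our bounds use the independence of the samples.

**Stochastic submodular maximization.** The third row of Table 1 is the bound of Karimi et al. [14] with gradient norm $\sqrt n$. The fourth row results from estimating $s$ marginal gains at a time inside [17]. Adaptive estimation of gains is studied in [24, 6]. Spaeh et al. [25] share samples among many selections through a low-adaptivity greedy algorithm, which keeps an estimate for every node. Streeter and Golovin [27] use $k$ separate experts algorithms. For the experts problem itself, the product of memory and samples is $\tilde\Theta(n/\epsilon^2)$ [26, 20]. We know of no earlier algorithm that attains the sample bound of [18] in sublinear space, or whose memory–sample product is linear in $1/\epsilon$.

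**Techniques we build on.** Our threshold $(z-f(S))/k$ is the population version of the requirement function in [18]. The table of counters combines lossy counting with sampled admission [15, 10]. The selection rule uses exponential weights [12], and its analysis is a change of measure of the kind used in [29]. Deferring the admission coins parallels the sampling argument of Barbosa et al. [1]. Our lower bounds follow the information-theoretic approach to planted problems [23, 4, 7, 13]. Theorem 2 uses the information measure of Braverman, Garg and Woodruff [5]. Theorem 3 uses a partition instance in the style of [11, 16] and a hypercontractive argument as in [8, 19].

## 3 Waterline Thresholding Algorithm

Throughout this section we fix a threshold $z$, an accuracy $\gamma$ and an integer capacity $s$ such that
$$\frac1{2n}\le z\le1,\qquad \mathsf{OPT}\le2z,\qquad \frac1{1000k}\le\gamma\le\frac1{100},\qquad s\ge\max\{k,2L\}.\tag{2}$$

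### 3.1 Sampled Sketch and the Algorithm

The sketch is a table $Q$ of at most $s$ nodes, each with an integer *level* $h(v)$. A level rises by one whenever its node occurs in an uncovered hyperedge. A global *waterline* $\Lambda$ rises by a price $\pi$ in each round and removes the nodes that it reaches. The parameters are
$$m=\frac{L}{\gamma^2z},\qquad D=\Big\lceil\frac{102L}{\gamma}\Big\rceil,\qquad q=\begin{cases}s/(66nD)&s<n,\\ 1&s\ge n,\end{cases}\qquad R=\Big\lceil C_1k\Big(1+\frac{\gamma^2}{q}\Big)\Big\rceil .$$
Here $C_1$ is an absolute constant, fixed in Lemma 3. Thus $R=O(k+k\gamma nL/s)=O(nL)$, and $R=O(k)$ if $s\ge n$. We use the convention $0^0=1$.

**Algorithm 1: Phase$(S,z,\gamma)$, for $|S|<k$**

Set $Q=\emptyset$ and $\Lambda=0$. Run the following round at most $R$ times. If no round returns, return $(S,\textit{timeout})$.

1. If this is the first round or $S$ has just changed, let $\hat f$ be the fraction of $\lceil5m\rceil$ fresh hyperedges that $S$ covers. If $\hat f\ge0.8z$, return $(S,\textit{done})$. Otherwise set
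$$\beta=(1-1/k)^{k-|S|-1},\qquad \pi=\beta m\,(z-\hat f-4\gamma z)/k .$$
2. Draw $\lfloor\beta m\rfloor$ hyperedges. For each one that misses $S$, and each node $v$ in it:
   - if $v\in Q$, increase $h(v)$ by one;
   - otherwise, with probability $q$, insert $v$ with $h(v)=\lfloor\Lambda\rfloor+1$. The insertion is refused if $|Q|=s$.
3. Increase $\Lambda$ by $\pi$ and delete every $v$ with $h(v)\le\Lambda$. Call the round *high* if some $v\in Q$ has $h(v)>\Lambda+D$.
4. Let $\phi(v)=e^{-L}(1+\gamma)^{h(v)-\Lambda}$ for $v\in Q$, and let $W=\sum_{v\in Q}\phi(v)$. Choose $u=v$ with probability $\phi(v)/(1+W)$, and $u=\bot$ with probability $1/(1+W)$. If $u\neq\bot$, move $u$ from $Q$ to $S$.
5. If $|S|=k$, return $(S,\textit{done})$. Otherwise, if the round is high, return $(S,\textit{high})$.

We will see that a high round certifies a surplus of coverage. The surplus pays for continuing at half the precision.

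**Algorithm 2: Fill$(z,\gamma)$**

1. Set $S=\emptyset$.
2. While $\gamma\le1/100$, update $S$ by Phase$(S,z,\gamma)$. If the status is *high*, double $\gamma$. Otherwise leave the loop.
3. Return $S$.

**Maintaining the sketch.** While reading a hyperedge, we buffer its nodes that lie in $Q$ and the first $s-|Q|$ other nodes whose coins succeed. We discard the buffer if a node of $S$ appears. The space is therefore $O(\min\{s,n\})$.

**Basic estimates.** Let $\bar\pi=mz/k=L/(\gamma^2k)$. Since $1/e\le\beta\le1$, in every round we have
$$\bar\pi/20\le\pi\le\bar\pi,\qquad \bar\pi+1\le10D,\qquad \lfloor\beta m\rfloor\ge(1-\gamma)\beta m.\tag{3}$$
Since $f(S)\le2z$, the Chernoff bound (A3) shows that, outside a negligible event, every estimate satisfies $|\hat f-f(S)|\le\gamma z$. Writing $d=z-f(S)$, we then have in every round
$$0<d\le z,\qquad \beta m(d-5\gamma z)\le k\pi\le\beta m(d-3\gamma z).\tag{4}$$

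### 3.2 Analysis for an Arbitrary Threshold z

**Solution guarantee analysis.** Define the *projected coverage*
$$\Psi(S)=z-(1-1/k)^{k-|S|}\,(z-f(S)).$$
Then $\Psi(\emptyset)\ge\rho z$, and $\Psi(S)=f(S)$ when $|S|=k$. For $u\notin S$,
$$\Psi(S\cup\{u\})-\Psi(S)=\beta\,\big(g_S(u)-d/k\big).\tag{5}$$

**Lemma 1.** *Outside a negligible event, a phase changes $\Psi(S)$ by at least $-8\gamma z$. If it returns the status high, it increases $\Psi(S)$ by at least $92\gamma z$.*

*Proof.* Let $W_r$ and $u_r$ be the values in step 4 of round $r$, and let $W_0=0$. With the values of $S,\beta,\pi$ used in round $r$, define
$$a_r(v)=\gamma\lfloor\beta m\rfloor\,g_S(v)-\pi\ln(1+\gamma),\qquad a_r(\bot)=0.$$

• *A supermartingale.* Condition on everything before step 2 of round $r$. Let $\phi^-(v)$ and $\phi^+(v)$ be the weights of $v$ at that moment and in step 4. Nodes outside $Q$ have weight zero. Let $c(v)$ count the hyperedges of step 2 that contain $v$ and miss $S$. It is binomial with parameters $\lfloor\beta m\rfloor$ and $g_S(v)$.

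A newly inserted node reaches level at most $\Lambda+c(v)$, where $\Lambda$ is the old waterline. Hence every node satisfies
$$\phi^+(v)\le(\phi^-(v)+e^{-L})(1+\gamma)^{c(v)-\pi}.$$
Taking expectations gives $\mathbb E[\phi^+(v)]\le(\phi^-(v)+e^{-L})e^{a_r(v)}$. By the selection rule,
$$\mathbb E\big[(1+W_r)e^{-a_r(u_r)}\big]=1+\sum_v\mathbb E[\phi^+(v)]\,e^{-a_r(v)}\le1+W_{r-1}+ne^{-L}.$$
Therefore
$$(1+W_r)\exp\Big(-\sum_{i\le r}a_i(u_i)-rne^{-L}\Big)$$
is a nonnegative supermartingale that starts at $1$. We have $Rne^{-L}\le1$. By (A1), with probability at least $1-e^{-L}$, for all $r$,
$$\sum_{i\le r}a_i(u_i)\ge\ln(1+W_r)-2L.\tag{6}$$

• *Passing to coverage.* Suppose $u_i\ne\bot$. Using $\ln(1+\gamma)\ge\gamma-\gamma^2/2$, (3) and (4),
$$a_i(u_i)\le\gamma\beta m\,g_S(u_i)-\gamma\pi+\frac{\gamma^2\bar\pi}2\le\gamma m\,\beta\Big(g_S(u_i)-\frac dk\Big)+\frac{6L}k.$$
At most $k$ rounds select a node. Let $\Delta\Psi$ be the change in $\Psi$ over the first $r$ rounds. Then (5) and (6) give $\gamma m\,\Delta\Psi\ge\ln(1+W_r)-8L$, that is,
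$$\Delta\Psi\ge\gamma z\Big(\frac{\ln(1+W_r)}L-8\Big).$$
This proves the first claim. In a high round, $W_r\ge e^{-L}(1+\gamma)^D\ge e^{100L}$, which proves the second. ∎

**Tokens.** To analyze the table, consider the *uncapped process*, in which no insertion is refused. It agrees with Algorithm 1 until the first refusal. We describe it so that the admission coins stay hidden as long as possible.

Whenever $v$ occurs in an uncovered hyperedge in step 2, raise every live token of $v$ by one level. Then create a new token of $v$ at level $\lfloor\Lambda\rfloor+1$, *marked* independently with probability $q$. A token dies when the waterline reaches its level or its node is selected.

The live tokens of a node occupy consecutive levels starting at $\lfloor\Lambda\rfloor+1$. Use the marks as the admission coins. By induction, $v\in Q$ exactly when $v$ has a marked live token, and $h(v)$ is the highest level of such a token.

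Marks are initially hidden. After the waterline rises, we reveal some of them as follows.

- **(a)** Reveal all hidden live tokens above $\Lambda+D$. If one is marked, the round is high and this description stops.
- **(b)** Otherwise draw independent unit exponential variables $\xi_v$ for $v\in V\cup\{\bot\}$. Give a token of $v$ at level $h$ the key $\xi_ve^L(1+\gamma)^{\Lambda-h}$. Reveal the hidden live tokens with keys below $\xi_\bot$ in increasing order of key, and stop at the first marked one. Select its node, or select $\bot$ if there is none.

A token that was revealed in an earlier round and is still live is unmarked. Thus (a) detects exactly the high rounds. For $v\in Q$, the least key of a marked token of $v$ is $\xi_v/\phi(v)$, so (b) has the distribution required in step 4.

Call the samples, the variables $\xi_v$ and the revealed marks the *visible history*. It determines $S$, $\Lambda$, all token levels and the next token to be revealed. Conditioned on it, the hidden marks are therefore independent, and each is present with probability $q$.

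**Lemma 2.** *Outside a negligible event, the first refused insertion of a phase, if there is one, occurs in a high round.*

*Proof.* If $s\ge n$, no insertion is refused. Otherwise consider the uncapped process just before a token is created, and condition on the visible history. At most $11nD$ live tokens have level at most $\lfloor\Lambda\rfloor+11D$. The number of marked ones among them is binomial with mean at most $s/6$. By (A3), it reaches $s$ with probability at most $2^{-s}\le e^{-L}$. There are at most $Rmn$ such moments, so the union of these events is negligible.

Outside this union, a table with $s$ entries contains a node of level greater than $\lfloor\Lambda\rfloor+11D$. By (3), that level exceeds $\Lambda+\pi+D$. The node is still present in step 3 of Algorithm 1, and it makes the round high. ∎

### 3.3 Analysis for Thresholds z ≤ OPT

The next lemma contains the acceleration effect.

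**Lemma 3.** *If $z\le\mathsf{OPT}$ and $C_1$ is large enough, a timeout is negligible.*

*Proof.* By Lemma 2, it suffices to consider the uncapped process. For the first $r$ rounds, define:

- $\Lambda_r$, the waterline at their end;
- $X_r$, the number of step-2 hyperedges that miss the current $S$ and meet $S^*$;
- $I_r$, the number of revealed tokens of nodes in $S^*$;
- $A_r$, the number of selected nodes of $S^*$.

A timeout means that none of the $R$ rounds is high and $A_R<k$. We exclude this outside a negligible event.

• *Optimal nodes receive many tokens.* The increment of $X_r$ is conditionally binomial, with mean
$$\lfloor\beta m\rfloor\big(f(S\cup S^*)-f(S)\big)\ge\lfloor\beta m\rfloor d.$$
By (3), (4) and $k\pi\le\beta mz$,
$$(1-\gamma)\lfloor\beta m\rfloor d\ge\beta m(d-2\gamma z)\ge k\pi+\gamma\beta mz\ge(1+\gamma)k\pi.$$
Thus (A2), with $\lambda=\gamma$, gives for all $r$
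$$X_r\ge(1+\gamma)k\Lambda_r-L/\gamma.\tag{7}$$
Each hyperedge counted by $X_r$ creates at least one token of a node in $S^*$.

• *Many of these tokens are revealed.* Fix $r'\le r$, and let $v\in S^*$ be outside $S$ at the start of the phase. Let $r_v$ be the round in which $v$ is selected, or $r$ if it is not selected by round $r$.

The waterline kills at most $\Lambda_{r_v}$ tokens of $v$ through round $r_v$. After (a) in round $r_v$, at most $D$ live tokens of $v$ are hidden. All other tokens of $v$ have been revealed. For $A_{r'}$ of the nodes we have $r_v\le r'$. Summing over $v$,
$$X_r\le k\Lambda_r-A_{r'}(\Lambda_r-\Lambda_{r'})+kD+I_r.$$
Together with (7) and $L/\gamma\le kD$, this yields
$$I_r\ge\gamma k\Lambda_r+A_{r'}(\Lambda_r-\Lambda_{r'})-2kD.\tag{8}$$

• *Revealed tokens lead to selections.* Each newly revealed token is marked with conditional probability $q$. In a round that is not high, revealing a marked token selects its node. Apply (A2), with $\lambda=1$, to the successively revealed tokens of $S^*$. It gives, for all $r$,
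$$A_r\ge qI_r/2-L.\tag{9}$$

• *Doubling.* Put
$$\Lambda^*=\frac{2D}\gamma+\frac2q\Big(1+\frac{L}{\gamma k}\Big).$$
Whenever $\Lambda_r\ge\Lambda^*$, (8) and (9) imply
$$A_r\ge\gamma k+\frac q2\,A_{r'}(\Lambda_r-\Lambda_{r'})\qquad\text{for all }r'\le r.$$
Hence $A_r\ge\gamma k$ once the waterline reaches $\Lambda^*$. From then on, $A_r$ at least doubles whenever the waterline rises by $4/q$. Each round raises the waterline by at least $\bar\pi/20$. So $A_r\ge k$ within
$$1+\frac{20\Lambda^*}{\bar\pi}+\lceil\log_2(1/\gamma)\rceil\Big(1+\frac{80}{q\bar\pi}\Big)$$
rounds.

We have $D/(\gamma\bar\pi)=O(k)$, $1/(\gamma k)\le1000$ and $\log(1/\gamma)=O(\min\{k,L\})$. The number of rounds is therefore $O(k+L/(q\bar\pi))=O(k+k\gamma^2/q)$. This is at most $R$ for a suitable absolute constant $C_1$. ∎

**Lemma 4.** *Under (2), Fill$(z,\gamma)$ always uses*
$$O\Big(\frac kz\Big(\frac L{\gamma^2}+\frac{nL^2}{\gamma s}\Big)\Big)$$
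*samples, and the second term is absent if $s\ge n$. If $z\le\mathsf{OPT}$, then outside a negligible event its output satisfies $f(S)\ge(\rho-8\gamma)z$.*

*Proof.* A phase draws $O(Rm)$ hyperedges, which is the stated bound for its own value of $\gamma$. The bounds of successive phases decrease geometrically.

Now let $z\le\mathsf{OPT}$. Let $\gamma_i=2^i\gamma$, for $0\le i\le j$, be the accuracies of the executed phases. All of them satisfy (2), and all phases but the last return *high*. Lemma 3 excludes a timeout, so three cases remain.

- The last phase stops because $\hat f\ge0.8z$. Then $f(S)\ge0.79z\ge\rho z$.
- The last phase stops with $|S|=k$. By Lemma 1,
$$f(S)=\Psi(S)\ge\rho z+92z\sum_{i<j}\gamma_i-8\gamma_jz\ge(\rho-8\gamma)z.$$
- The last phase returns *high* and $\gamma_j>1/200$. By Lemma 1, $\Psi(S)\ge\rho z+0.46z>z$. The definition of $\Psi$ then forces $f(S)>z$. ∎

## 4 Adaptive Threshold Search

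### 4.1 The Algorithm

We locate $\mathsf{OPT}$ by a binary search whose accuracy follows the relative length of the current interval. Early guesses are then cheap, and the search costs only a constant factor.

**Algorithm 3: Search**

1. Set $lo=0$, $hi=1$ and $\hat S=\emptyset$.
2. While $hi\ge1/n$ and $hi-lo>hi/\kappa$:
   - Set $z=(lo+hi)/2$ and $\gamma=(hi-lo)/(100\,hi)$.
   - Let $S=\text{Fill}(z,\gamma)$, and let $\hat f$ be the fraction of $\lceil5L/(\gamma^2z)\rceil$ fresh hyperedges that $S$ covers.
   - If $\hat f\ge(\rho-9\gamma)z$, set $\hat S=S$ and increase $lo$ by $(hi-lo)/3$. Otherwise set $hi=z$.
3. Pad $\hat S$ to $k$ nodes and return it.

Empty hyperedges are skipped throughout and do not count toward any batch.

### 4.2 The Analysis

**Theorem 1.** *Let $0\le\epsilon<1-1/e$, $0<\delta<1$ and $s\ge k+\log(n/\delta)$, and let $\kappa=\min\{1/\epsilon,10k\}$. Algorithm 3 uses $O(\min\{s,n\})$ words. With probability at least $1-\delta$, it returns $k$ nodes with $f(\hat S)\ge(1-1/e-\epsilon)\mathsf{OPT}$ after at most*
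$$T=O\left(\frac{k}{\mathsf{OPT}}\left(\kappa^2\log\frac{2n}\delta+\frac{\kappa n}{s}\log^2\frac{2n}\delta\right)\right)$$
*samples and in time $O(T+nT\cdot\mathsf{OPT})$. If $s\ge n$, the second term of $T$ can be dropped.*

*Proof.* Increasing $s$ by a constant factor, we may assume that it is an integer with $s\ge2L$. Suppose first that no hyperedge is empty, so that $\mathsf{OPT}\ge1/n$. The gap $G=hi-lo$ shrinks by a factor of at least $3/2$ per iteration, and it exceeds $1/(n\kappa)$ inside the loop. Hence there are $O(L)$ iterations.

• *Approximation.* We maintain the invariants $\mathsf{OPT}\le hi$ and $f(\hat S)\ge\rho\cdot lo$. The first invariant and the loop condition imply (2). Outside a negligible event, Lemma 4 holds for the current call and $|\hat f-f(S)|\le\gamma z$.

If the test succeeds, then $\rho\ge5/8$ and $\gamma z\le G/100$ give
$$f(S)\ge(\rho-10\gamma)z\ge\rho(z-0.16G)\ge\rho(lo+G/3).$$
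If the test fails, then $f(S)<(\rho-8\gamma)z$, so $\mathsf{OPT}<z$ by Lemma 4. Both invariants are preserved.

The loop therefore ends with $lo\ge(1-1/\kappa)\mathsf{OPT}$, and $f(\hat S)\ge(\rho-1/\kappa)\mathsf{OPT}$. Since $1/\kappa=\max\{\epsilon,1/(10k)\}$, inequality (1) gives the stated ratio.

• *Samples.* In each iteration $1/(\gamma z)\le200/G$ and $1/\gamma\le100\kappa$. By Lemma 4, the iteration uses
$$O\Big(\frac kG\Big(\kappa L+\frac{nL^2}s\Big)\Big)$$
samples, without the second term if $s\ge n$. These bounds grow geometrically, and the last iteration has $G>\mathsf{OPT}/\kappa$. Their sum is at most $T$.

• *Time.* A hyperedge has at most $n$ nodes, and its expected size is $\sum_vf(\{v\})\le n\cdot\mathsf{OPT}$. We may assume $T\cdot\mathsf{OPT}\ge8L$. By a Chernoff bound, the first $T$ hyperedges have total size $O(nT\cdot\mathsf{OPT})$ outside a negligible event.

Steps 3 and 4 of Algorithm 1 cost $O(\min\{s,n\})$ per round. There are $O(L\log2\kappa)$ phases. If $s\ge n$, each phase spends $O(nk)$ on these steps. Otherwise it spends $O(nk+nk\gamma L)$, and the values of $\gamma$ within one call to Fill sum to $O(1)$. In both cases the total is $O(nT\cdot\mathsf{OPT})$.

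• *Empty hyperedges.* Let $p=\Pr[E\ne\emptyset]$. Skipping empty hyperedges divides every coverage by $p$, so the algorithm needs $O(pT)$ nonempty samples. By a Chernoff bound, $O(T)$ oracle calls supply them outside a negligible event. ∎

**Corollary 1.** *For $\epsilon>0$ and $\delta=1/n$, approximate $k$-cover can be solved with $O(\epsilon^{-2}k\log n/\mathsf{OPT})$ samples in*
$$O\big(k+\log n+\min\{n,\ \epsilon n\log n\}\big)$$
*space. If no hyperedge is empty, the time is $O(\epsilon^{-2}nk\log n)$.*

*Proof.* Apply Theorem 1 with $s=\lceil k+2\log n+\epsilon n\log n\rceil$, and use $\kappa\le1/\epsilon$. ∎

**Remark.** The state between samples fits in $O(s\log(n/\delta))$ bits without rounding. Indeed, $\Lambda$ is determined by the integer counts behind the at most $k$ estimates of the phase and by the number of rounds spent with each. The values $lo$ and $hi$ are determined by the outcomes of the $O(L)$ tests.

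## 5 Lower Bounds

An *$(M,T)$-algorithm* reads $T$ samples and keeps an $M$-bit state between them. Each new state is an arbitrary function of the time, the previous state, the current hyperedge and an unlimited free random string. The output is a function of the last state and that string. There is no limit on computation. In both theorems, $\omega$ is any number in $(0,1/2]$, and the algorithm may know it.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $k,M\le cn$. If an $(M,T)$-algorithm achieves ratio $\alpha$ with probability at least $2/3$ on every $n$-node hypergraph with $\mathsf{OPT}=\omega$, then*
$$T\ge\frac{c\,nk}{M\omega}.$$

**Theorem 3.** *There are constants $c,k_0>0$ with the following property. Let $k_0\le k\le M\le n/k^5$. If an $(M,T)$-algorithm achieves ratio $1-1/e-1/k$ with probability at least $2/3$ on every $n$-node hypergraph with $\mathsf{OPT}=\omega$, then*
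$$T\ge\frac{c\,nk^2}{M\omega\log^2(n/M)}.$$

The proofs are in Appendix B. Suppose $M\ge k\,\mathrm{polylog}\,n$, with a large enough polylogarithm for Theorem 1 to apply. Within the ranges of Theorems 2 and 3, the optimal number of samples is then
$$\tilde\Theta\Big(\frac{nk}{M\cdot\mathsf{OPT}}\Big)\ \text{ for constant }\epsilon,\qquad \tilde\Theta\Big(\frac{nk^2}{M\cdot\mathsf{OPT}}\Big)\ \text{ for }0\le\epsilon\le1/k.$$

## 6 Conclusion

Approximate $k$-cover can be solved in $\tilde O(k+\epsilon n)$ space at the sample and time bounds of the reduced sketch, and in $O(k+\log n)$ space with more samples. Our trade-off is tight up to logarithmic factors at both ends of the accuracy range, in the memory ranges of Section 5. For $1/k\ll\epsilon\ll1$ we do not prove a matching lower bound. There the optimal memory–sample product for small memory lies between $\Omega(nk/\mathsf{OPT})$ and $\tilde O(nk/(\epsilon\,\mathsf{OPT}))$. Our constants are not optimized, and we report no experiments.

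## A Concentration Inequalities

**(A1) Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

**(A2) A uniform lower tail.** Suppose that $x_i$, given the past, is binomial with mean $\mu_i$, and let $\lambda>0$. With probability at least $1-e^{-L}$, for all $r$,
$$\sum_{i\le r}x_i\ge\frac{1-e^{-\lambda}}\lambda\sum_{i\le r}\mu_i-\frac L\lambda.$$
This is (A1) applied to $\exp\big(\sum_{i\le r}((1-e^{-\lambda})\mu_i-\lambda x_i)\big)$. The coefficient $(1-e^{-\lambda})/\lambda$ is at least $1-\lambda/2$.

**(A3) Chernoff bounds.** The average of $N$ independent $[0,1]$-valued variables with mean $\mu$ deviates from $\mu$ by more than $x$ with probability at most $2\exp(-Nx^2/(2\mu+x))$. A binomial variable with mean at most $s/6$ reaches $s$ with probability at most $2^{-s}$.

The lower bounds use two further lemmas.

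**Lemma 5.** *Let $P$ and $P'$ be laws of a finite sequence $Z_1,\dots,Z_J$ with $P'\ll P$. Let $1+\zeta_j$ be the ratio of the conditional probabilities of $Z_j$ given the past under $P'$ and under $P$. Then*
$$d_{\rm TV}(P,P')^2\le\sum_j\mathbb E_P[\zeta_j^2].$$

*Proof.* Let $\eta(x)=\max\{1-x,0\}^2$. For $x\ge0$ and $\zeta\ge-1$,
$$\eta(x(1+\zeta))\le\eta(x)+\eta'(x)x\zeta+\zeta^2.$$
For $x\le1$ this holds because $\eta'$ is $2$-Lipschitz. For $x>1$ the left side is at most $\eta(1+\zeta)\le\zeta^2$. Under $P$, the $\zeta_j$ are martingale differences. Hence $U=\prod_j(1+\zeta_j)$ satisfies $\mathbb E_P[\eta(U)]\le\sum_j\mathbb E_P[\zeta_j^2]$. Finally, $d_{\rm TV}(P,P')=\mathbb E_P\sqrt{\eta(U)}\le\sqrt{\mathbb E_P[\eta(U)]}$. ∎

The next lemma is a form of the level-$j$ inequality [19].

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be independent. For each $j$-element set $A$, let $H_A$ be a function of $(Y_v)_{v\in A}$ with $|H_A|\le B$. Suppose it has mean zero in each of its variables when the others are fixed. If $\Pi$ takes at most $2^M$ values, where $M\ge1$, then*
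$$\sum_{|A|=j}\mathbb E\big[(\mathbb E[H_A\mid\Pi])^2\big]\le4M^jB^2.$$

*Proof.* We use Rio's inequality [21]: if $r\ge2$ and $\mathbb E[X'\mid X]=0$, then $\|X+X'\|_r^2\le\|X\|_r^2+(r-1)\|X'\|_r^2$.

It implies the following bound. Suppose $F_A$ depends on $(Y_v)_{v\in A}$ and on an independent auxiliary variable, and has mean zero in each $Y_v$ with $v\in A$. Then
$$\Big\|\sum_AF_A\Big\|_r^2\le\sum_A(r-1)^{|A|}\|F_A\|_r^2.$$
To see this, induct on $n$. Split the sum according to whether $n\in A$, apply Rio's inequality, and absorb $Y_n$ into the auxiliary variable in the second part.

For each value $y$ of $\Pi$, let $c_A(y)=\mathbb E[H_A\mid\Pi=y]$ and $F_y=\sum_Ac_A(y)H_A/\|c(y)\|_2$, with $F_y=0$ if $c(y)=0$. Then $\|c(y)\|_2=\mathbb E[F_y\mid\Pi=y]$ and $\|F_y\|_r^2\le(r-1)^jB^2$. Taking $r=M+1$,
$$\mathbb E\|c(\Pi)\|_2^2\le\mathbb E\max_yF_y^2\le\Big(\sum_y\|F_y\|_r^r\Big)^{2/r}\le4M^jB^2.\qquad∎$$

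## B Omitted Proofs

**A common reduction.** Each proof defines a random instance whose optimum $\omega_0$ is $1/2$ or $1$. Replacing each sample by the empty set with probability $1-\omega/\omega_0$ makes the optimum $\omega$ and preserves approximation ratios.

An algorithm for this diluted instance can be run on the original one, with the random string choosing the replaced positions. By Markov's inequality, it needs at most $40\omega T$ original samples with probability at least $0.95$. Fix the random string by averaging. We obtain a deterministic $(M,T_0)$-algorithm with $T_0\le40\omega T$ that succeeds on the random instance with probability at least $0.6$. Denote its states by $\sigma_0,\dots,\sigma_{T_0}$ and its output by $\hat S$.

### B.1 Proof of Theorem 2

**The instance.** Form $2k$ blocks of $N=\lfloor n/(2k)\rfloor$ nodes. For small $c$ we have $N\ge10/\alpha$. Put $p=\alpha/2$.

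For a set $\theta$ with at most one node per block, define $P_\theta$ as follows. Choose a uniform block. Include its node of $\theta$, if it has one, and include each of its other nodes independently with probability $p$.

Take $\theta$ uniform among such sets of size $k$. Then $\mathsf{OPT}=1/2$ and $f(\hat S)\le(|\hat S\cap\theta|+pk)/(2k)$. Success therefore requires $|\hat S\cap\theta|\ge\alpha k/2$.

Generate $\theta$ as $\theta'\cup\{v\}$, where $\theta'$ is uniform of size $k-1$ and $v$ is uniform in the $k+1$ blocks that miss $\theta'$. Then $v$ is a uniform element of $\theta$. Under $P_\theta$, the event $v\in\hat S$ has probability at least $0.3\alpha$. Under $P_{\theta'}$ it has probability at most $1/N\le0.1\alpha$.

Condition on $\theta'$ and on the sequence $\tau_1,\dots,\tau_{T_0}$ of chosen blocks. Let $\Delta_v$ be the squared total variation distance between the laws of the final state under $P_{\theta'}$ and under $P_{\theta'\cup\{v\}}$. Averaging over $\theta'$, $\tau$ and $v$,
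$$\mathbb E[\Delta_v]\ge(0.2\alpha)^2.\tag{10}$$

**Information kept in memory.** Work under $P_{\theta'}$ with $\tau$ fixed, and measure information in nats. The samples $E_1,E_2,\dots$ are independent. For $a\le t$, put
$$\iota(a,t)=I(E_a;\sigma_t\mid\sigma_{a-1})=I(E_a;\sigma_t\mid E_1,\dots,E_{a-1}).$$
The equality holds because the law of $(E_a,\sigma_t)$ depends on the earlier samples only through $\sigma_{a-1}$. The chain rule gives $\sum_{a\le t}\iota(a,t)\le M$.

Let $\iota_i(t)=\iota(a,t)$, where $a$ is the last time up to $t$ with $\tau_a=i$. Let $\iota_i(t)=0$ if there is no such time. Then $\sum_i\iota_i(t)\le M$, and $\iota_i(t)$ depends on $\tau$ only through $\tau_1,\dots,\tau_t$.

**One block.** Let block $i$ miss $\theta'$, and suppose it is chosen at times $t_1<\dots<t_J$. Put $t_{J+1}=T_0+1$ and $Z_j=\sigma_{t_{j+1}-1}$ for $0\le j\le J$. These states form a Markov chain. Planting a node $v$ of block $i$ leaves the law of $Z_0$ unchanged. It multiplies the $j$-th transition probability by
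$$1+\zeta_j=\Pr[v\in E_{t_j}\mid Z_{j-1},Z_j]\,/\,p.$$
By Pinsker's inequality,
$$\mathbb E[\zeta_j^2]\le\frac1{2p^2}\,I(\mathbf 1[v\in E_{t_j}];Z_j\mid Z_{j-1}).$$
The indicators of the nodes in the block are independent given $Z_{j-1}$. Their mutual informations therefore sum to at most $\iota(t_j,t_{j+1}-1)$.

**All blocks.** Apply Lemma 5 and sum over all eligible $v$:
$$\sum_v\Delta_v\le\frac1{2p^2}\Big(\sum_{t<T_0}\iota_{\tau_{t+1}}(t)+\sum_i\iota_i(T_0)\Big).$$
The block $\tau_{t+1}$ is uniform and independent of the earlier blocks. So the right side has expectation at most $(2M/\alpha^2)(T_0/(2k)+1)$. There are $(k+1)N\ge n/4$ eligible nodes, and (10) gives
$$M\Big(\frac{T_0}{2k}+1\Big)\ge\frac{\alpha^4n}{200}.$$
For $M\le\alpha^4n/400$, it follows that $T_0\ge\alpha^4nk/(200M)$. Since $T_0\le40\omega T$, the theorem follows. ∎

### B.2 Proof of Theorem 3

**The instance.** Let $k\ge30$ and $p=1/(k+4)$. Under the null law $P_0$, a hyperedge contains each node independently with probability $p$.

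Let $\theta$ be a uniform $k$-element set. Under $P_\theta$, a hyperedge contains exactly one uniformly chosen node of $\theta$, and each node outside $\theta$ independently with probability $p$. Thus $\mathsf{OPT}=1$. We have
$$(1-p)^k\ge e^{-k/(k+3)}\ge\frac1e\Big(1+\frac3{k+3}\Big)>\frac1e+\frac1k,$$
so a successful output meets $\theta$. Under $P_0$, the output meets $\theta$ with probability at most $k^2/n\le0.1$. The total variation distance between the two laws of the final state is therefore at least $1/2$ on average over $\theta$.

Group the samples into $J=\lceil T_0/k\rceil$ batches of $k$, padding the last batch with ignored samples. We apply Lemma 5 to the states between batches. Fix a batch and its initial state, and let $\Pi$ be its final state. All expectations over samples below are under $P_0$.

**Expanding the likelihood ratio.** Let $Y_v\in\{0,1\}^k$ record the occurrences of $v$ in the batch. For $|A|=j\le k$, let $\ell_A$ be the density of $(Y_v)_{v\in A}$ under any $P_\theta$ with $\theta\supseteq A$, relative to $P_0$. Each sample contributes the factor

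- $(1-j/k)(1-p)^{-j}$ if it misses $A$;
- $(1+4/k)(1-p)^{-(j-1)}$ if it contains exactly one node of $A$;
- zero otherwise.

Hence $0\le\ell_A\le e^{4+j}$. Define
$$H_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\ell_{A'}.$$
Averaging $\ell_{A'}$ over $Y_v$ gives $\ell_{A'\setminus\{v\}}$, so $H_A$ has mean zero in each of its variables. Moreover, $H_\emptyset=1$, $|H_A|\le e^44^j$ and $\ell_\theta=\sum_{A\subseteq\theta}H_A$.

With $c_A=\mathbb E[H_A\mid\Pi]$, the transition ratio in Lemma 5 is $1+\zeta$, where
$$\zeta=\sum_{\emptyset\ne A\subseteq\theta}c_A.$$
We bound its second moment over $\Pi$ and an independent $\theta$.

**Sets of size $j\ge2$.** By Cauchy–Schwarz, $\Pr[A\subseteq\theta]\le(k/n)^j$ and Lemma 6,
$$\mathbb E\Big(\sum_{A\subseteq\theta,\,|A|=j}c_A\Big)^2\le\Big(\frac{k^2}n\Big)^j\sum_{|A|=j}\mathbb E[c_A^2]\le4e^8\Big(\frac{16k^2M}n\Big)^j.$$
Sum the square roots over $j\ge2$. Since $M\le n/k^5$, these sets together have second moment $O(k^4M^2/n^2)=O(M/(nk))$.

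**Single nodes.** Let $y$ be the number of ones in $Y_v$. Then
$$1+H_v=\Big(1+\frac4k\Big)^y\Big(1-\frac4{k(k+3)}\Big)^{k-y}.$$
This lies between $1-4/k$ and $e^{4y/k}\le1+e^4y/k$, so $|H_v|=O((1+y)/k)$. Also $\Pr[y=i]\le1/i!$, which gives $\mathbb E[H_v^2]=O(k^{-2})$.

Put $K=\lceil\log_2(n/M)\rceil$, and split $H_v$ into the centered versions of $H_v\mathbf 1[y\le K]$ and $H_v\mathbf 1[y>K]$. The first part is bounded by $O(K/k)$, and the second has variance $O(2^{-K}/k^2)$. Apply Lemma 6 to the first part and Jensen's inequality to the second:
$$\sum_v\mathbb E[c_v^2]=O\Big(\frac{MK^2}{k^2}+\frac{n2^{-K}}{k^2}\Big)=O\Big(\frac{MK^2}{k^2}\Big).$$
Jensen's inequality and independence also give $\mathbb E(\sum_vc_v)^2\le\sum_v\mathbb E[H_v^2]=O(n/k^2)$. Since $M\ge k$,
$$\mathbb E\Big(\sum_{v\in\theta}c_v\Big)^2\le\frac kn\sum_v\mathbb E[c_v^2]+\frac{k^2}{n^2}\,\mathbb E\Big(\sum_vc_v\Big)^2=O\Big(\frac{MK^2}{nk}\Big).$$

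**Conclusion.** For every batch and every initial state, $\mathbb E[\zeta^2]=O(MK^2/(nk))$. Under $P_0$ the initial state is independent of $\theta$. Lemma 5 therefore gives
$$J\cdot O\Big(\frac{MK^2}{nk}\Big)\ge\frac14.$$
Since $MK^2/n=O(1)$, a large enough $k_0$ forces $J\ge2$. Hence $T_0\ge kJ/2=\Omega(nk^2/(MK^2))$, and $T_0\le40\omega T$ completes the proof. ∎
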